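\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Identifying Controlled Stochastic Differential Equations\\ from Open-Loop Density Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

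\begin{document}
\maketitle

\begin{abstract}
We ask whether the coefficients of a controlled stochastic differential equation (SDE)
\[
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_t\in\R^n,\quad u_t\in\R^d,
\]
are determined by the marginal densities that it produces under open-loop controls. We prove that one small actuator is enough. Suppose that the control can switch on and off a trap, that is, an attracting force, whose linearization at its center has distinct real eigenvalues. Then the density flows determine $b$ and $a=\sigma\sigma^\top$ at every time, state, and control value. The trap may be unknown, arbitrarily weak, and supported in an arbitrarily small ball. The result holds for every smooth, bounded, uniformly elliptic system and every initial law. The eigenvalue condition is sharp among diagonalizable linearizations. For control-affine systems, $(d+1)(n+1)(n+2)/2$ random controls suffice almost surely, and this number is optimal up to an additive $d+1$. With a second actuator that satisfies a Kalman rank condition at the center of the trap, the Fokker--Planck residual bounds the coefficient error. This gives polynomial learning rates, from unpaired open-loop snapshots, for the coefficients and for the path laws under feedback control.
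\end{abstract}

\section{Introduction}

A model of a controlled system is usually learned from prescribed inputs and then used in closed loop. For stochastic systems, many learning methods use only the distribution of the state at each time. Sometimes nothing else is available, as in single-cell experiments, where measuring an individual destroys it. It is therefore important to know whether such data determine how the system responds to feedback.

We consider the controlled SDE
\begin{equation}\label{eq:sde}
dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\qquad X(0)\sim\mu_0 .
\end{equation}
\citet{bbr24} estimate $b$ and $a=\sigma\sigma^\top$ by matching, through the Fokker--Planck equation, the density flows generated by sampled open-loop controls. Their guarantees concern density flows under other controls of the same family. They point out that different coefficients can produce the same flows, and they leave feedback controls to future work.

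The obstacle is serious. Without controls, a time-dependent system in dimension $n\ge2$ is never identifiable from its density flow $p$: one can add $Z/p$ to the drift, for any smooth compactly supported divergence-free field $Z$. Controls supply further flows. However, an open-loop input is a function of time alone, whereas the unknowns are functions of time, state, and control value. The learner also cannot choose the initial law, and the actuator may reach only a small part of the state space. We show that identification is nevertheless possible, under a condition on the actuator alone.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, assumes that two control values differ by a \emph{simple trap}: an attracting force whose linearization at each sink has distinct real eigenvalues. The open-loop density flows then determine $(b,a)$ everywhere, including far from the trap. Hence they determine the path law under every feedback policy. The drift need not be a gradient or autonomous. The diffusion matrix is unknown and may depend on time, state, and control. No exceptional set of systems or initial laws is excluded. Proposition~\ref{prop:sharp} shows that every other diagonalizable linearization admits a counterexample.

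We then count experiments. For control-affine systems, Theorem~\ref{thm:count} determines the number of controls needed for identification up to an additive $d+1$.

Finally, Theorem~\ref{thm:stab} shows that, with one more actuator, the Fokker--Planck matching objective of \citet{bbr24} bounds the error in the coefficients. We deduce end-to-end rates for the coefficients and for closed-loop path laws (Corollary~\ref{cor:rates}).

\subsection{Related Work}

\paragraph{Controlled SDE estimation.}
Fokker--Planck matching was analyzed by \citet{br23} without controls and by \citet{bbr24} with open-loop controls. \citet{brb25} allow a parametrized family of feedback laws, and learn the densities by running members of that family. These works bound errors in the densities and do not identify the coefficients.

\paragraph{Identifiability from marginals.}
The ambiguity of dynamics inferred from snapshots was emphasized by \citet{weinreb18}. Positive results often restrict the model, to gradient drifts \citep{lavenant24,guan26} or to linear SDEs \citep{guan24}. In the linear case the obstruction is a rotational symmetry, as in our Example~\ref{ex:rot}. \citet{nm26} give a rank condition on the observed densities that identifies the drift when the diffusion is known.

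The closest result is due to \citet{yl26}. They prove that a sufficiently smooth autonomous elliptic SDE is identified by one density flow for a comeager set of initial densities, and they show that this fails for some initial densities. By the construction above, their theorem has no analogue for time-dependent coefficients. We show that one actuator removes both the autonomy and the genericity requirements.

\paragraph{Identifiability from interventions.}
\citet{zweig26} and \citet{saleh26} identify generic parametric SDEs from stationary laws under interventions. Their models are linear or, in a small-noise regime, shallow networks. Our models are nonparametric. A single localized actuator suffices because it is modulated in time.

\paragraph{Techniques.}
Reducing uniqueness to a rank condition on the derivatives of solutions is standard for inverse problems with internal data \citep{bu13}, and is also the starting point of \citet{yl26}. In the inverse-problems literature, the condition is obtained by choosing boundary data freely, through unique continuation and possibly at random \citep{alberti22}. Our contribution is to obtain it from one scalar input and a fixed initial law. We use short pulses and commutators, as in geometric control and bilinear identification \citep{jurdjevic97,sontag09}. We also use classical heat-kernel asymptotics \citep{mp49,molchanov75} and the exponential weights of \citet{davies87}. The lower bound in Theorem~\ref{thm:count} adapts a counting argument of \citet[Section~2.3.8]{gromov86}.

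\subsection{Paper Organization}

Section~\ref{sec:setting} formulates the identification problem. Section~\ref{sec:ident} contains the identifiability results, and Section~\ref{sec:learn} the stability estimate and learning rates. Appendix~\ref{app} contains the remaining proofs.

\section{Problem Setting}\label{sec:setting}

\paragraph{Controlled stochastic dynamics.}
Fix $T>0$ and a compact set $V\subset\R^d$. An open-loop control is a measurable map $u:[0,T]\to V$. The initial law $\mu_0$ is an arbitrary probability measure on $\R^n$, the same in all experiments. We take $\sigma=a^{1/2}$.

\begin{assumption}[Regularity and ellipticity]\label{as:reg}
The coefficients $b$ and $a$ are smooth. On $[0,T]\times\R^n\times V$, they are bounded together with all their derivatives, and $a\succeq\kappa I_n$ for some $\kappa>0$.
\end{assumption}

\paragraph{Density flows.}
For $t>0$, the solution of \eqref{eq:sde} has a smooth density $p^u(t,\cdot)$. It satisfies $\partial_tp^u=\cL^{b,a}_{t,u(t)}p^u$, where
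\[
\cL^{b,a}_{t,v}f=\frac12\sum_{i,j}\partial_i\partial_j\big(a_{ij}(t,\cdot,v)f\big)-\sum_i\partial_i\big(b_i(t,\cdot,v)f\big).
\]

\paragraph{Identification problem.}
A \emph{candidate} is a pair $(\hat b,\hat a)$, with $\hat a$ symmetric, that is continuous on $[0,T]\times\R^n\times V$ together with its $x$-derivatives of order at most two. It \emph{reproduces the flow under $u$} if $\partial_tp^u=\cL^{\hat b,\hat a}_{t,u(t)}p^u$ in distributions. This holds whenever the candidate SDE has a solution with marginals $p^u$. We ask when the true pair is the only candidate that reproduces the observed flows. Candidates need not satisfy any of the assumptions placed on the true system.

Write $\delta b=\hat b-b$ and $\delta a=\hat a-a$. Let
\[
Jf(x)=(\partial^\alpha f(x))_{|\alpha|\le2}\in\R^q,\qquad q=\frac{(n+1)(n+2)}2,
\]
be the second-order jet of $f$. We define $e(t,x,v)\in\R^q$ by
\begin{equation}\label{eq:e}
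e\cdot Jf=\cL^{\delta b,\delta a}_{t,v}f
=\tfrac12\,\delta a:\nabla^2f+(\dv\delta a-\delta b)\cdot\nabla f+\big(\tfrac12\dv\dv\delta a-\dv\delta b\big)f .
\end{equation}
Then $e\equiv0$ if and only if $(\hat b,\hat a)=(b,a)$.

\begin{example}[A circulation that no open-loop control detects]\label{ex:rot}
Let $\chi\ge0$ be a smooth radial function, positive exactly on an open ball centered at $0$. Let $A$ be a matrix that commutes with a skew-symmetric matrix $Z\ne0$. Take $d=1$, $a=I_n$, $b(t,x,v)=v\chi(x)Ax$, and a standard Gaussian $\mu_0$. Every $p^u(t,\cdot)$ is invariant under the rotations $e^{rZ}$, so $\dv(\chi(x)p^uZx)=0$. The drift $b+\chi(x)Zx$ therefore produces the same density flow as $b$ under every open-loop control.
\end{example}

\section{Identifiability}\label{sec:ident}

\subsection{Traps}

Let $g(t,x)$ be a smooth vector field, bounded with all its derivatives. For fixed $t$, let $(\Phi^t_r)_{r\in\R}$ be the flow of $g(t,\cdot)$. A \emph{sink} of $g$ is a smooth curve $z:[0,T]\to\R^n$ such that $g(t,z(t))=0$ and all eigenvalues of $D_xg(t,z(t))$ have negative real part. Its \emph{basin} at time $t$ is the open set of points $x$ such that $\Phi^t_r(x)\to z(t)$ as $r\to\infty$.

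\begin{definition}[Trap]
The field $g$ is a \emph{trap} if it has sinks $z_1,\dots,z_\nu$, with $\nu\ge1$ and distinct at each time, such that for every $t$, almost every $x$ with $g(t,x)\neq0$ lies in one of their basins. The trap is \emph{simple} if every matrix $D_xg(t,z_j(t))$ has $n$ distinct real eigenvalues.
\end{definition}

\begin{example}[Simple traps]\label{ex:traps}
Let $\Lambda$ be diagonal with distinct positive entries. The following fields are simple traps.
\begin{enumerate}
\item The field $-\chi(x)\Lambda x$, with $\chi$ as in Example~\ref{ex:rot}. Its support and amplitude can be arbitrarily small.
\item The field $\nabla\exp(-x^\top\Lambda x)$, a Gaussian well of the kind used to model optical tweezers.
\item The field $-\nabla U$, where $U$ tends to infinity at infinity, has bounded derivatives of all positive orders, and has finitely many critical points, all nondegenerate, with distinct Hessian eigenvalues at each local minimum. Indeed, the stable manifolds of the other critical points are null sets.
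\end{enumerate}
\end{example}

\begin{assumption}[Switchable trap]\label{as:trap}
There are $v^0,v^1\in V$ such that $a(\cdot,\cdot,v^1)=a(\cdot,\cdot,v^0)$ and $g=b(\cdot,\cdot,v^1)-b(\cdot,\cdot,v^0)$ is a simple trap.
\end{assumption}

This assumption places no condition on the dynamics at $v^0$, nor at any control value other than $v^1$.

\subsection{Identification from Open-Loop Controls}

A \emph{switching control} is a piecewise-constant control that takes values in $\{v^0,v^1\}$ up to some time, and then equals a constant $v\in V$.

\begin{theorem}[One trap identifies the system]\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:trap} hold, and let $\mu_0$ be any initial law. If a candidate reproduces the flow under every switching control, then
\[
\hat b=b\quad\text{and}\quad\hat a=a\qquad\text{on }[0,T]\times\R^n\times V .
\]
\end{theorem}

In particular, the open-loop marginals from one initial law determine the path law under every feedback policy for which \eqref{eq:sde} is well posed, from every initial state.

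\begin{proof}[Sketch of proof]
By \eqref{eq:e}, it suffices to show that the jets $Jp^u(t,x)$ span $\R^q$ for almost every $x$. Suppose that a linear relation holds among them. The proof has four steps.
\begin{enumerate}
\item By analyticity, the relation persists when the trap is given any intensity. Short strong pulses then move all the mass of a basin to its sink.
\item Commutators of the trap with the generator remove the mass outside the basins. The relation is thus inherited by certain derivatives of the transition density with respect to its starting point, taken at the sinks.
\item Because the eigenvalues are real and distinct, the symbols of these derivatives include $n$ functionally independent quadratic forms and their products.
\item Short-time asymptotics carry these forms along geodesics from the nearest sink. At almost every $x$ they become local coordinates, and no nonzero second-order relation annihilates all quadratic polynomials in local coordinates.\qedhere
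\end{enumerate}
\end{proof}

\begin{proposition}[Sharpness of the eigenvalue condition]\label{prop:sharp}
Let $A$ be a real matrix, diagonalizable over $\mathbb C$, whose eigenvalues have negative real parts. The conclusion of Theorem~\ref{thm:main} holds for all systems and initial laws whose switchable trap has one sink, with linearization $A$, if and only if the eigenvalues of $A$ are real and distinct.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Otherwise, a linear change of variables makes $A$ block diagonal, with $A+A^\top\prec0$ and with a block of the form $\left(\begin{smallmatrix}-\lambda&-\omega\\ \omega&-\lambda\end{smallmatrix}\right)$, where possibly $\omega=0$. The generator $Z$ of the rotations in the plane of this block commutes with $A$. The norm $|x|$ decreases along $\chi(x)Ax$, so this field is a trap. With $\chi(0)=1$, Example~\ref{ex:rot} is a counterexample.
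\end{proof}

\subsection{Number of Sampled Controls}

We now turn to passively sampled controls. From here on, $V=[-2,2]^d$. For $1\le M\le\infty$, let
\begin{equation}\label{eq:design}
u_\theta(t)=\theta_0+\sum_{j=1}^M2^{-j-1}\theta_j\cos\frac{\pi jt}T,
\qquad\theta=(\theta_j)_j\in\Theta_M=\prod_{j=0}^M[-1,1]^d ,
\end{equation}
and let $\mathbb P_M$ be the product of the uniform laws on $\Theta_M$. A pair is \emph{control-affine} if it has the form $(b_0,a_0)(t,x)+\sum_{i=1}^dv_i\,(b_i,a_i)(t,x)$.

\begin{theorem}[Number of controls]\label{thm:count}
Let $(b,a)$ be control-affine and satisfy Assumption~\ref{as:reg}.
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{as:trap} holds, and draw $K\ge(d+1)q$ controls independently from $\mathbb P_\infty$. Almost surely, $(b,a)$ is the only control-affine candidate that reproduces their $K$ flows.
\item[(ii)] For any $K<(d+1)(q-1)$ smooth controls, another control-affine system satisfying Assumption~\ref{as:reg} has the same $K$ flows.
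\end{enumerate}
\end{theorem}

\section{Learning Guarantees}\label{sec:learn}

\subsection{Stability of Fokker--Planck Matching}

With one trap, the jets can fail to span on a null set. For example, if $b=-v\chi(x)\Lambda x$, $a=I_n$, and $\mu_0$ is a standard Gaussian, then every density is even in each coordinate. A second actuator removes the null set.

\begin{assumption}[Sink and Kalman condition]\label{as:kalman}
We have $d\ge2$ and, writing $v^\circ=(0,0,v_3,\dots,v_d)$,
\[
b(t,x,v)=b(t,x,v^\circ)+v_1g_1(t,x)+v_2g_2(t,x),\qquad a(t,x,v)=a(t,x,v^\circ).
\]
The field $g_1$ has a sink $z$ whose basin contains, at each time, all points where both $g_1$ and $g_2$ are nonzero. For every $t$, with $A=D_xg_1(t,z(t))$, the vectors $A^kg_2(t,z(t))$, $0\le k<n$, span $\R^n$.
\end{assumption}

For example, one can take $g_1=-\chi(x)\Lambda x$ and $g_2=\chi(x)(1,\dots,1)^\top$, both supported in an arbitrarily small ball.

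Fix $t_0\in(0,T)$ and any bounded open box $D\subset\R^n$. Set $V_0=[-\frac12,\frac12]^d$ and $\Omega=[t_0,T]\times\overline D\times V_0$. The Fokker--Planck matching objective of \citet{bbr24}, restricted to times $t\ge t_0$, is
\[
\FP(\hat b,\hat a)^2=\E_{\theta\sim\mathbb P_M}\int_{t_0}^T\!\!\int_D\Big(\partial_tp^{u_\theta}-\cL^{\hat b,\hat a}_{t,u_\theta(t)}p^{u_\theta}\Big)^2dx\,dt .
\]

\begin{theorem}[The residual bounds the coefficient error]\label{thm:stab}
Under Assumptions~\ref{as:reg} and~\ref{as:kalman}, there are finite $M_0$ and $C$ such that, for every $M\ge M_0$ and every candidate,
\begin{equation}\label{eq:lip}
\|\delta a\|_{L^2(\Omega)}+\|\delta b-\dv\delta a\|_{L^2(\Omega)}\le C\,\FP(\hat b,\hat a).
\end{equation}
If also $\|(\delta b,\delta a)\|_{H^s(\Omega)}\le R$ for an integer $s>(n+d+3)/2$, then
\begin{equation}\label{eq:holder}
\|\delta b\|_{L^\infty(\Omega)}+\|\delta a\|_{L^\infty(\Omega)}\le C_{R,s}\,\FP(\hat b,\hat a)^\gamma,
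\qquad\gamma=1-\frac{n+d+3}{2s}.
\end{equation}
The constants depend on the true system, $\mu_0$, $t_0$, and $D$, but not on the candidate.
\end{theorem}

\citet{bbr24} obtain their density-flow rates by bounding $\FP$ and the Sobolev norm of their kernel estimator. Whenever their hypotheses and ours both hold, Theorem~\ref{thm:stab} shows that the same estimator also recovers the coefficients on $\Omega$.

\subsection{Learning Rates for Coefficients and Feedback}

We now give a bound that includes the density-estimation step and uses no trajectories.

\paragraph{Dataset.}
Fix a finite $M\ge M_0$. We observe $N$ independent triples $(\theta^i,t_i,X_i)$. The pair $(\theta^i,t_i)$ is uniform on $\Theta_M\times[t_0,T]$, and $X_i$ has conditional density $p(\theta^i,t_i,\cdot)$, where $p(\theta,t,x)=p^{u_\theta}(t,x)$.

\paragraph{Estimator.}
Let $\hat p$ be the orthogonal-series estimator of $p$ on $\Theta_M\times[t_0,T]\times D$, with polynomials of degree at most $k_N$. Let $\mathcal F$ be a set of candidates that contains $(b,a)$ and is bounded in $H^s([t_0,T]\times D\times V)$, for an integer $s>2+(n+d+1)/2$. Let $\widehat\FP$ be $\FP$ with $\hat p$ in place of $p$. The estimator $(\hat b,\hat a)$ is any measurable minimizer of $\widehat\FP$ over $\mathcal F$, up to an error $1/N$.

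\begin{corollary}[Learning rates]\label{cor:rates}
Let Assumptions~\ref{as:reg} and~\ref{as:kalman} hold, and let $\zeta>0$. If $k_N$ is a sufficiently small positive power of $N$, then
\[
\mathcal E_N:=\|\hat b-b\|_{L^\infty(\Omega)}+\|\hat a-a\|_{L^\infty(\Omega)}
\qquad\text{satisfies}\qquad \E\,\mathcal E_N\le CN^{-\gamma/2+\zeta}.
\]
Suppose in addition that the members of $\mathcal F$ satisfy $\hat a\succeq\kappa I_n$ and agree with $(b,a)$ for $x\notin D$. Then, for every starting state at time $t_0$ and every measurable feedback law $\pi(t,x)\in V_0$ that is $L$-Lipschitz in $x$,
\[
W_2\big(\mathrm{Law}(\hat X^\pi),\mathrm{Law}(X^\pi)\big)\le C_L\,\mathcal E_N .
\]
Here $X^\pi$ and $\hat X^\pi$ are the true and learned closed-loop processes, and $W_2$ is the Wasserstein distance on $C([t_0,T];\R^n)$.
\end{corollary}

The agreement outside $D$ holds under the localization assumption of \citet{bbr24}. The second bound is uniform in $\pi$. So, for a cost that is Lipschitz in the path uniformly in $\pi$, a policy that is optimal in this class for the learned model is within $O(\mathcal E_N)$ of optimal in this class for the true one. The exponent $\gamma/2$ tends to $1/2$ as $s\to\infty$. We do not claim that it is minimax for fixed $s$.

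\section{Conclusion}

The ambiguity of density flows disappears as soon as the control can switch one simple trap, however small. Open-loop marginals then determine the drift and diffusion of every smooth, bounded, uniformly elliptic system, from any initial law. With a second actuator, Fokker--Planck matching learns a model that is valid in closed loop.

The results have limitations. They use smoothness and ellipticity, and the trap must leave the diffusion unchanged. The quantitative bounds exclude a neighborhood of $t=0$. Their constants come from compactness and may be very large far from a weak trap. Explicit constants and degenerate noise are natural next questions. We also do not know whether one simple sink suffices in Theorem~\ref{thm:main} when the field is arbitrary outside its basin.

\appendix
\section{Proofs}\label{app}

\subsection{Notation}

We write $H^k=H^k(\R^n)$ and $\ad_GP=GP-PG$. The symbol of an operator $\sum_{|\alpha|\le k}c_\alpha\partial^\alpha$ of order $k$ is $\sum_{|\alpha|=k}c_\alpha\eta^\alpha$. A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives. The gradient of a smooth function vanishes almost everywhere on its zero set. By iteration, \emph{a smooth function is flat at almost every point of its zero set}.

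Most of the argument concerns the auxiliary system
\begin{equation}\label{eq:aux}
dX^w=\Big(b^\circ(t,X^w)+\sum_iw_i(t)g_i(t,X^w)\Big)dt+a^\circ(t,X^w)^{1/2}\,dW,\qquad X^w(0)\sim\mu_0 .
\end{equation}
Here $(b^\circ,a^\circ)=(b,a)(\cdot,\cdot,v)$ for a fixed $v\in V$. There are one or two fields $g_i$, smooth and bounded with all their derivatives. An \emph{input} $w$ is any bounded measurable function, with no prescribed bound. We write $p^w$ for the density, and $\Gamma(\tau,y;t,x)$ for the transition density when $w=0$. We also set
\[
\cK=\partial_\tau+b^\circ(\tau,y)\cdot\nabla_y+\tfrac12a^\circ(\tau,y):\nabla_y^2,\qquad G_i=g_i(\tau,y)\cdot\nabla_y .
\]

\subsection{Organization of the Proofs}

Section~\ref{sec:dep} records how the density depends on the coefficients. Sections~\ref{sec:inv}, \ref{sec:sym}, and~\ref{sec:heat} prove the three main lemmas. Section~\ref{sec:pmain} combines them to prove Theorem~\ref{thm:main}. The last three sections prove Theorem~\ref{thm:count}, Theorem~\ref{thm:stab}, and Corollary~\ref{cor:rates}.

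\subsection{Dependence of the Density on the Coefficients}\label{sec:dep}

\begin{lemma}\label{lem:dep}
Consider coefficients $c=(b,a)(t,x)$ that are measurable in $t$, bounded with all their $x$-derivatives, and uniformly elliptic. For every $k$, the density $p_c$ is locally Lipschitz from $(0,T]$ to $H^k$.
\begin{enumerate}
\item[(i)] Let $c_j\to c$ in distributions, with bounds and ellipticity uniform in $j$. Then $p_{c_j}\to p_c$ locally uniformly on $(0,T]\times\R^n$, together with all $x$-derivatives.
\item[(ii)] If $c$ depends smoothly on a finite-dimensional parameter, in the sup norm of each $x$-derivative, then so does $p_c\in C([t_0,T];H^k)$, for every $t_0>0$ and $k$. If $c$ depends affinely on the parameter, then $p_c$ depends real-analytically on it.
\end{enumerate}
\end{lemma}

\begin{proof}
For every integer $k$, G{\aa}rding's inequality gives well-posedness of $\partial_tf=\cL^cf+F$, with
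\[
\sup_t\|f\|_{H^k}^2+\int_0^T\|f\|_{H^{k+1}}^2\le C\Big(\|f(0)\|_{H^k}^2+\int_0^T\|F\|_{H^{k-1}}^2\Big).
\]
This also holds for complex coefficients with $\operatorname{Re}a$ uniformly elliptic, and $C$ involves finitely many derivatives of $c$. We have $\mu_0\in H^k$ for $k<-n/2$, and by uniqueness the solution with this initial value is the law of the SDE. Applying the estimate successively to $tp_c,t^2p_c,\dots$ bounds $p_c$ in every Sobolev norm on $[t_0,T]$. The equation then bounds $\partial_tp_c$.

For (i), these bounds and the Arzel\`a--Ascoli theorem give subsequences that converge in the stated sense. The coefficients converge weak-$*$, so each limit solves the equation for $c$. The uniform bound on $\partial_tp_{c_j}$ in a negative Sobolev norm preserves the initial value. Uniqueness identifies the limit.

For (ii), a small complex perturbation of $c$ changes $\cL^c$ by an operator of small norm from $L^2H^{k+1}$ to $L^2H^{k-1}$. A Neumann series shows that $p_c$ is holomorphic in $c$ with values in $C([0,T];H^k)$, for $k<-n/2$. It is locally bounded in all the higher norms on $[t_0,T]$. By Cauchy's formula and interpolation, it is holomorphic in those norms too.
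\end{proof}

\subsection{Observables with Zero Mean under All Inputs}\label{sec:inv}

Fix $t\in(0,T]$. Let $\cN$ be the space of smooth functions $\psi$ on $(0,t)\times\R^n$, bounded with all derivatives on compact time intervals, such that
\[
\E\,\psi(\tau,X^w(\tau))=0\qquad\text{for all }\tau\in(0,t)\text{ and all inputs }w .
\]

\begin{lemma}\label{lem:inv}
\begin{enumerate}
\item[(i)] Let $\ell$ be a compactly supported distribution with $\ell(p^w(t,\cdot))=0$ for all inputs $w$. Then $\varphi(\tau,y)=\ell(\Gamma(\tau,y;t,\cdot))$ belongs to $\cN$.
\item[(ii)] The space $\cN$ is invariant under $\cK$ and under each $G_i$.
\item[(iii)] Let $z_1,\dots,z_\nu$ be distinct sinks of $g_1$. Let $m_j(\tau)$ be the mass that $p^0(\tau,\cdot)$ gives to the basin of $z_j$ at time $\tau$. Then $m_j(\tau)>0$ and $\liminf_{\tau\uparrow t}m_j(\tau)>0$. If $\psi\in\cN$ and $\psi(\tau,\cdot)$ vanishes almost everywhere outside these basins, then
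\begin{equation}\label{eq:atoms}
\sum_{j=1}^\nu m_j(\tau)\,\psi(\tau,z_j(\tau))=0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\varphi$ solves $\cK\varphi=0$, and $\varphi(\tau,\cdot)\to\ell$ in a negative Sobolev norm as $\tau\uparrow t$. The energy estimates above, applied to this backward equation, show that $\varphi$ is smooth in $\tau<t$ with values in every $H^k$. Given $w$ and $\tau$, replace $w$ by $0$ after time $\tau$. The Markov property gives $\E\varphi(\tau,X^w(\tau))=\ell(p^w(t,\cdot))=0$.

(ii) Let $\psi\in\cN$, and again replace $w$ by $0$ after time $\tau$. By It\^o's formula, $\E(\cK\psi)(\tau,X^w(\tau))$ is the right derivative at $\tau$ of the zero function $\tau'\mapsto\E\psi(\tau',X^w(\tau'))$. Hence $\cK\psi\in\cN$.

Next fix $r\in\R$. On $(\tau-h,\tau]$, replace $w_i$ by $r/h$ and any other component by $0$. Rescale this interval to $[0,1]$. The process then solves the integral equation of the field $rg_i(\tau,\cdot)$ from $X^w(\tau-h)$, up to a drift of size $O(h)$ and a martingale of size $O(\sqrt h)$ in $L^2$. By Gronwall's lemma, its endpoint converges in $L^2$ to $\Phi^\tau_r(X^w(\tau))$ as $h\to0$, where $\Phi^\tau$ is the flow of $g_i(\tau,\cdot)$. Therefore
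\begin{equation}\label{eq:flow}
\E\,\psi\big(\tau,\Phi^\tau_r(X^w(\tau))\big)=0\qquad\text{for all }r\in\R .
\end{equation}
Differentiating at $r=0$ gives $G_i\psi\in\cN$.

(iii) The density $p^0$ is continuous and, by the strong maximum principle, positive on $(0,T]\times\R^n$. A quadratic Lyapunov function shows that, for $\tau$ near $t$, the basin of $z_j$ contains a fixed ball around $z_j(t)$. This proves the claims on $m_j$.

Take $i=1$ and $w=0$ in \eqref{eq:flow}. The complement of the basins is invariant under the flow, and the flow preserves null sets. So this complement contributes zero for every $r$. On the basin of $z_j$, the integrand tends to $\psi(\tau,z_j(\tau))$ as $r\to\infty$. Dominated convergence gives \eqref{eq:atoms}.
\end{proof}

\subsection{Symbols Generated at a Simple Sink}\label{sec:sym}

\begin{lemma}\label{lem:sym}
Write $g=g_1$ and $G=G_1$. Suppose that $g(t,z)=0$ and that $D_xg(t,z)$ has distinct negative eigenvalues. There are linear combinations $B_1,\dots,B_n$ of the operators $\ad_G^k\cK$, $k\ge1$, with the following properties. Each $B_i$ is an operator of order two in $y$ alone. If $Q_i$ is its symbol at $(t,z)$ and $Q=(Q_1,\dots,Q_n)$, then $Q_1\det DQ$ is a nonzero polynomial.
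\end{lemma}

\begin{proof}
The operator $\ad_G\partial_\tau=-(\partial_\tau g)\cdot\nabla_y$ has order one in $y$ alone. If a second-order operator in $y$ has leading part $P:\nabla^2$, then its image under $\ad_G$ has order two, with leading matrix
\[
g\cdot\nabla P-(Dg)P-P(Dg)^\top .
\]
Choose linear coordinates in which $Dg(t,z)=-\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and write $a_{ij}$ for the entries of $a^\circ(t,z)$. Since $g(t,z)=0$, the symbol of $\ad_G^k\cK$ at $(t,z)$ is $\frac12\sum_{i,j}(\lambda_i+\lambda_j)^ka_{ij}\eta_i\eta_j$.

All the sums $\lambda_i+\lambda_j$ are positive. So there is a polynomial $\pi_k$ that equals $1$ at $2\lambda_k$, and vanishes at $0$ and at every other value of these sums. The operator $B_k=2\pi_k(\ad_G)\cK$ has symbol
\[
Q_k(\eta)=a_{kk}\eta_k^2+\sum_{i\ne j:\ \lambda_i+\lambda_j=2\lambda_k}a_{ij}\eta_i\eta_j .
\]
Evaluate at $\eta_i=R^{-\lambda_i^2}$. Each term of the sum satisfies $\eta_i\eta_j/\eta_k^2=R^{-(\lambda_i-\lambda_j)^2/2}$, which tends to $0$ as $R\to\infty$. Hence $Q_1/\eta_1^2\to a_{11}$, and the matrix $(\eta_i\partial_iQ_k/\eta_k^2)_{k,i}$ tends to $\operatorname{diag}(2a_{kk})$. Ellipticity gives $a_{kk}>0$, which proves the claim.
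\end{proof}

\subsection{Short-Time Asymptotics}\label{sec:heat}

Let $\dist_\tau$ be the distance of the complete Riemannian metric $a^\circ(\tau,\cdot)^{-1}$, and set $S(\tau,y,x)=\frac12\dist_\tau(y,x)^2$. We use the following standard facts. The cut locus of a point $y$ is closed and null. Every point $x$ outside it is joined to $y$ by a unique minimizing geodesic, which avoids the cut locus. The set of such triples $(\tau,y,x)$ is open, and $S$ is smooth on it.

Fix $t\in(0,T]$ and a smooth curve $z(\cdot)$. Write $z=z(t)$, $\dist=\dist_t$, and
\[
\eta(x)=-\nabla_yS(t,z,x).
\]
Up to a linear isomorphism, $\eta$ is the inverse of the exponential map at $z$. It is therefore a diffeomorphism from the complement of the cut locus of $z$ onto an open set.

The next lemma is classical for autonomous coefficients. We include a proof for time-dependent ones.

\begin{lemma}\label{lem:heat}
Let $x_*\ne z$, and let $\eps=t-\tau\downarrow0$.
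\begin{enumerate}
\item[(a)] If $x_*$ is outside the cut locus of $z$, there is a smooth positive function $h$ near $x_*$ such that, for all $\alpha$ and $\beta$,
\[
\partial_x^\beta\Big[\eps^{n/2+|\alpha|}e^{S(\tau,z(\tau),x)/\eps}\,(\partial_y^\alpha\Gamma)(\tau,z(\tau);t,x)\Big]\longrightarrow\partial_x^\beta\big[h(x)\eta(x)^\alpha\big]\qquad\text{at }x=x_* .
\]
\item[(b)] If $0<\rho<\dist(z,x_*)$, then $(\partial_y^\alpha\partial_x^\beta\Gamma)(\tau,z(\tau);t,x_*)=O(\eps^ke^{-\rho^2/(2\eps)})$ for all $\alpha$, $\beta$, and $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1. Cutoff.} We choose a smooth function $\chi$ with compact support outside the cut locus of $z$. In case (a), set $\rho=\dist(z,x_*)$ and take $\chi=1$ near the minimizing geodesic from $z$ to $x_*$. In case (b), take $\chi=1$ near $z$ and $\chi=0$ near $x_*$. In both cases,
\[
\Delta(x)=\dist(z,x)+\dist(x,x_*)-\rho
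\]
is nonnegative, and has a positive lower bound on the support of $\nabla\chi$.

\emph{2. Parametrix.} Let $(\tau,y)$ be close to $(t,z)$, and let $0<r\le\eps$. Write the forward operator at time $\tau+r$ as $\cL=\frac12a^\circ:\nabla^2+\tilde b\cdot\nabla+\tilde c$, with all derivatives in $x$. At time $\tau$ we have the eikonal identity $\frac12\nabla S^\top a^\circ\nabla S=S$. It gives, for smooth $f$,
\[
(\partial_r-\cL)\big(r^{-n/2}e^{-S/r}f\big)=r^{-n/2}e^{-S/r}\Big[r^{-1}(r\partial_r+\mathcal R+\omega)f+\mathcal S_rf\Big].
\]
Here $\mathcal S_r$ is a second-order operator with coefficients smooth up to $r=0$. With coefficients taken at time $\tau$,
\[
\mathcal R=(a^\circ\nabla S)\cdot\nabla,\qquad
\omega=\tfrac12a^\circ:\nabla^2S-\tfrac n2+\tilde b\cdot\nabla S-\tfrac12\nabla S^\top(\partial_\tau a^\circ)\nabla S .
\]
In normal coordinates $\xi$ centered at $y$, we have $\mathcal R=\xi\cdot\nabla_\xi$ and $\omega(0)=0$.

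Take $f=\sum_{j\le k}r^jh_j$. The bracket is $O(r^k)$ if $(\mathcal R+\omega+j)h_j=f_j$ for $j\le k$, where $f_0=0$ and $f_j$ is determined by $h_0,\dots,h_{j-1}$. These equations have the solutions
\[
h_0=\det(2\pi a^\circ(\tau,y))^{-1/2}\exp\Big(-\int_0^1\omega(\vartheta\xi)\frac{d\vartheta}\vartheta\Big),\qquad
h_j=h_0\int_0^1\vartheta^{j-1}\frac{f_j}{h_0}(\vartheta\xi)\,d\vartheta ,
\]
which are smooth in $(\tau,y,x)$. Set
\[
\Gamma_k=\chi\,r^{-n/2}e^{-S/r}\sum_{j\le k}r^jh_j,\qquad F=(\partial_r-\cL)\Gamma_k .
\]
As $r\to0$, $\Gamma_k$ tends to the Dirac mass at $y$. Hence $E=\Gamma_k-\Gamma(\tau,y;\tau+r,\cdot)$ is given by Duhamel's formula, with source $F$ and zero initial value. For large $k$, the same holds for $\partial_y^\alpha E$, with source $\partial_y^\alpha F$.

The source is supported in the support of $\chi$. Its derivatives in $(y,x)$, up to any fixed order, are bounded by
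\begin{equation}\label{eq:source}
C\big(r^{k-C_0}+r^{-C_0}\mathbf 1_{\operatorname{supp}\nabla\chi}\big)e^{-S/r}
\le C\big(\eps^{k-C_0}+\eps^{-C_0}\mathbf 1_{\operatorname{supp}\nabla\chi}\big)e^{-(1-\eps)S/r},
\end{equation}
where $C_0$ does not depend on $k$. The inequality uses that $S$ is bounded below on the support of $\nabla\chi$.

\emph{3. Weighted estimate.} Now set $y=z(\tau)=z+O(\eps)$, and define
\[
\Psi(r,x)=\frac{\rho^2}\eps-\frac{\rho\dist(x,x_*)}\eps-\frac{\rho^2r}{2\eps^2}.
\]
The metrics at times in $[\tau,t]$ agree up to factors $1+O(\eps)$. The arithmetic-geometric mean inequality therefore gives
\[
\frac{(1-\eps)S}r\ge\frac{(1-C\eps)\dist(y,x)^2}{2r}\ge\frac{\rho\dist(z,x)}\eps-\frac{\rho^2r}{2\eps^2}-C .
\]
Thus $e^\Psi e^{-(1-\eps)S/r}\le Ce^{-\rho\Delta/\eps}$. By Step 1, the product of $e^\Psi$ with \eqref{eq:source} is $O(\eps^{k-C_0})$.

For a solution of $\partial_rf=\cL f$, integration by parts gives
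\[
\frac12\frac d{dr}\|e^\Psi f\|_{L^2}^2\le\int\Big(\partial_r\Psi+\tfrac12\nabla\Psi^\top a^\circ\nabla\Psi+C(1+|\nabla\Psi|)\Big)e^{2\Psi}f^2\le\frac C\eps\|e^\Psi f\|_{L^2}^2 .
\]
The last step uses $\nabla\Psi^\top a^\circ\nabla\Psi\le(1+C\eps)\rho^2/\eps^2$ almost everywhere. Over a time at most $\eps$, the weighted norm thus grows by a bounded factor. Duhamel's formula gives $\|e^\Psi\partial_y^\alpha E\|_{L^2}=O(\eps^{k-C_0})$, uniformly in $r\le\eps$.

\emph{4. Conclusion.} On the cylinder $|x-x_*|\le\eps$, $\eps-\eps^2\le r\le\eps$, we have $\Psi=\rho^2/(2\eps)+O(1)$. Interior parabolic estimates on this cylinder give
\[
|\partial_y^\alpha\partial_x^\beta E|\le C\eps^{k-C_1}e^{-\rho^2/(2\eps)}\qquad\text{at }(r,x)=(\eps,x_*),
\]
where $C_1$ does not depend on $k$. In case (b), $\Gamma_k$ vanishes near $x_*$, and the claim follows. In case (a), $S(\tau,z(\tau),x_*)=\rho^2/2+O(\eps)$, so $E$ is negligible for large $k$. Differentiating $\Gamma_k$ gives the stated limit, with $h=h_0(t,z,\cdot)$.
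\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

\begin{proposition}[Jets span almost everywhere]\label{prop:span}
In \eqref{eq:aux}, let $g=g_1$ be a simple trap, and let $t\in(0,T]$. For almost every $x_*$, the vectors $Jp^w(t,x_*)$ span $\R^q$ as $w$ ranges over all inputs.
\end{proposition}

\begin{proof}
We first discard the sinks $z_j(t)$ and their cut loci. We also discard the remaining points that are equidistant from two sinks. At such a point the two distance functions have different gradients, since otherwise the two geodesics, followed backward, would end at the same point. These points therefore lie on finitely many smooth hypersurfaces.

Each remaining point $x_*$ has a unique nearest sink, which we label $z_1$. Take $B_i$ and $Q$ from Lemma~\ref{lem:sym} at $(t,z_1(t))$, and let $\eta$ be the map of Section~\ref{sec:heat} for this sink. Since $\eta$ is a diffeomorphism, we may discard one more null set and assume that
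\begin{equation}\label{eq:good}
(Q_1\det DQ)(\eta(x_*))\ne0 .
\end{equation}

Let $\ell(f)=c\cdot Jf(x_*)$ vanish on every $p^w(t,\cdot)$. We must show that $c=0$. Let $\varphi\in\cN$ be given by Lemma~\ref{lem:inv}(i). For each of the $q$ multi-indices $\beta$ with $|\beta|\le2$, set
\[
P_\beta=B_1\,B_1^{\beta_1}\cdots B_n^{\beta_n}.
\]
This is an operator in $y$ of order $2+2|\beta|$, with smooth coefficients. Its symbol at $(t,z_1(t))$ is $Q_1Q^\beta$. By Lemma~\ref{lem:inv}(ii), $P_\beta\varphi\in\cN$.

Every coefficient of $B_1$ is a sum of terms that each contain $g$ or one of its derivatives. So $P_\beta\varphi$ vanishes wherever $g$ is flat in $(\tau,y)$, and hence almost everywhere on $\{g=0\}$. Since $g$ is a trap, Fubini's theorem shows that, for almost every $\tau$, $P_\beta\varphi(\tau,\cdot)$ vanishes almost everywhere outside the basins. For these $\tau$, \eqref{eq:atoms} reads
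\begin{equation}\label{eq:kill}
\ell(f_{\tau,\beta})=0,\qquad\text{where}\quad f_{\tau,\beta}(x)=\sum_{j=1}^\nu\frac{m_j(\tau)}{m_1(\tau)}\,(P_\beta\Gamma)(\tau,z_j(\tau);t,x).
\end{equation}

Let $\eps=t-\tau\downarrow0$ along such times. The ratios $m_j/m_1$ stay bounded. Apply Lemma~\ref{lem:heat}(a) to $z_1$, and Lemma~\ref{lem:heat}(b) with $\rho=\dist(z_1(t),x_*)$ to the other sinks. We obtain
\[
J\Big[\eps^{n/2+2+2|\beta|}\,e^{S(\tau,z_1(\tau),\cdot)/\eps}f_{\tau,\beta}\Big](x_*)\longrightarrow J\big[h\cdot(Q_1\circ\eta)\cdot(Q\circ\eta)^\beta\big](x_*).
\]
By \eqref{eq:good}, $Q\circ\eta$ is a local coordinate system at $x_*$. The jets of its monomials of degree at most two thus form a basis of $\R^q$. Multiplication by a function that is nonzero at $x_*$ acts invertibly on jets. Hence the $q$ limits form a basis, and so do the vectors $Jf_{\tau,\beta}(x_*)$ for small $\eps$. Now \eqref{eq:kill} gives $c=0$.
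\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use \eqref{eq:aux} with $(b^\circ,a^\circ)=(b,a)(\cdot,\cdot,v^0)$ and with the trap $g$. Inputs with values in $\{0,1\}$ correspond to controls with values in $\{v^0,v^1\}$.

We claim that, at any $(t,x)$ with $t>0$, the piecewise-constant $\{0,1\}$-valued inputs generate the same span of jets as all inputs. Suppose that $c\cdot Jp^w(t,x)=0$ for the former. They are weak-$*$ sequentially dense among the $[0,1]$-valued inputs, so Lemma~\ref{lem:dep}(i) extends the identity to those. For an arbitrary input $w$, the function $r\mapsto c\cdot Jp^{1/2+r(w-1/2)}(t,x)$ is analytic on $\R$ by Lemma~\ref{lem:dep}(ii). It vanishes near $0$, hence at $r=1$. This proves the claim.

Now fix $t\in(0,T)$ and $v\in V$. Let $u$ be a switching control with values in $\{v^0,v^1\}$ up to time $t$, and equal to $v$ afterward. Subtracting the two Fokker--Planck equations gives $e(t',x,v)\cdot Jp^u(t',x)=0$ for $t'>t$, and by continuity for $t'=t$. By the claim and Proposition~\ref{prop:span}, $e(t,x,v)=0$ for almost every $x$. By continuity, $e\equiv0$.
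\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\paragraph{Upper bound.}
It suffices to treat $K=(d+1)q$. Let $\mathcal O$ be the set of $(t,x)\in(0,T)\times\R^n$ at which the jets $Jp^u(t,x)$ span $\R^q$ as $u$ ranges over all controls. This set is open, and by Section~\ref{sec:pmain} it has full measure. Fix $(t,x)\in\mathcal O$, and set
\[
Y(u)=(1,u(t))\otimes Jp^u(t,x)\in\R^K .
\]

We first show that the vectors $Y(u_\theta)$, $\theta\in\Theta_\infty$, span $\R^K$. Suppose that
\[
\Big(c_0+\sum_{i=1}^du_i(t)c_i\Big)\cdot Jp^u(t,x)=0
\]
for all these controls. The cosine polynomials of a given degree with values in the interior of $V$ form a convex open set. By Lemma~\ref{lem:dep}(ii), the identity extends to this set. By Lemma~\ref{lem:dep}(i), it then extends to all continuous controls. Any control $u$ is an almost-everywhere limit of continuous controls that take a prescribed value $v\in V$ at time $t$. Hence $(c_0+\sum_iv_ic_i)\cdot Jp^u(t,x)=0$ for all $u$ and $v$. Since $(t,x)\in\mathcal O$, all the $c_i$ vanish.

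The function $\det(Y(u_{\theta^1}),\dots,Y(u_{\theta^K}))$ is therefore nonzero at some point of $\Theta_\infty^K$. It is continuous for the product topology. So we can freeze finitely many coordinates at this point in such a way that it stays nonzero for all values of the other coordinates. For each choice of those other coordinates, it is then a nonzero analytic function of the finitely many selected ones, and its zero set is null. By Fubini's theorem, the determinant is almost surely nonzero.

A second application of Fubini's theorem shows that, almost surely, the determinant is nonzero for almost every $(t,x)$. For a control-affine candidate, $e(t,x,v)=e_0(t,x)+\sum_iv_ie_i(t,x)$. If the candidate reproduces the $K$ flows, then $(e_0,\dots,e_d)(t,x)$ is orthogonal to all the vectors $Y(u_{\theta^k})$. Thus $e=0$ almost everywhere, and everywhere by continuity.

\paragraph{Lower bound.}
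A control-affine perturbation $\delta=(\delta b,\delta a)$ consists of $K_0=(d+1)(q-1)$ scalar functions of $(t,x)$. Given smooth controls $u^1,\dots,u^K$ with $K<K_0$, set
\[
\mathcal A\delta=\big(\cL^{\delta b,\delta a}_{t,u^k(t)}p^{u^k}\big)_{k\le K}.
\]
This is a $K\times K_0$ matrix of operators in $x$, of order at most two, with smooth coefficients on $(0,T)\times\R^n$.

We seek a row $\mathcal B$ of $K_0$ operators in $x$, of order at most $r$, such that $\mathcal B\mathcal A^*=0$, where $*$ denotes the formal adjoint. The coefficients of $\mathcal B\mathcal A^*$ are linear in those of $\mathcal B$ and do not involve their derivatives. At each $(t,x)$, we thus have $K\binom{n+r+2}n$ homogeneous linear equations in $K_0\binom{n+r}n$ unknowns. For large $r$, there are more unknowns than equations. On a small open set $O$ where the rank of this system is maximal, it has a smooth nowhere-zero solution.

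Then $\mathcal A\mathcal B^*=0$ and $\mathcal B^*\ne0$ on $O$. Choose $\psi\in C_c^\infty(O)$ with $\delta=\mathcal B^*\psi\ne0$, small enough to preserve ellipticity. Each $p^{u^k}$ solves the Fokker--Planck equation of $(b+\delta b,a+\delta a)$. By uniqueness, it is the density flow of that system. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

We use space-like strong unique continuation \citep{fernandez03,av04,efv06}, in the following form. Let $f$ be a smooth solution, on $I\times\R^n$ with $I$ an open interval, of a homogeneous linear uniformly parabolic second-order equation whose coefficients are bounded with all their derivatives. If $f$ is flat at $(\tau,z)$, then $f(\tau,\cdot)\equiv0$.

\begin{proposition}[Jets span everywhere]\label{prop:all}
In \eqref{eq:aux}, let $g_1$ and $g_2$ be as in Assumption~\ref{as:kalman}, and let $t\in(0,T]$. If a compactly supported distribution $\ell$ vanishes on $p^w(t,\cdot)$ for all inputs $w$, then $\ell=0$.
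\end{proposition}

\begin{proof}
Take $\varphi$ from Lemma~\ref{lem:inv}(i), and fix $\tau\in(0,t)$. Consider the vector fields $Y_k=\ad_{G_1}^kG_2$, for $1\le k\le n$. At $(\tau,z(\tau))$ they equal $(-A)^kg_2$. They span $\R^n$, because $A$ is invertible and the Kalman condition holds. Each $Y_k(\tau,\cdot)$ vanishes wherever $g_1(\tau,\cdot)$ or $g_2(\tau,\cdot)$ is flat, hence almost everywhere outside the basin. Parts (ii) and (iii) of Lemma~\ref{lem:inv} give
\[
(Y_{k_1}\cdots Y_{k_j}\varphi)(\tau,z(\tau))=0\qquad\text{for all }j\ge1\text{ and all }k_1,\dots,k_j .
\]
By induction on $j$, all spatial derivatives of $\varphi$ of positive order vanish at $(\tau,z(\tau))$.

The function $\varphi-\varphi(\tau,z(\tau))$ is annihilated by $\cK$, so it is flat at this point in space and time. By unique continuation, $\varphi(\tau,\cdot)$ is constant. It lies in $L^2$, so it is zero. Letting $\tau\uparrow t$ gives $\ell=0$.
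\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Write \eqref{eq:design} as $u_\theta=\theta_0+\xi$. The random function $\xi$ takes values in $V_0$ and is independent of $\theta_0$. For $(t,x,v)\in\Omega$, set
\[
\Sigma_M(t,x,v)=\E\big[Jp^u(t,x)\,Jp^u(t,x)^\top\big],\qquad u=v+\xi(\cdot)-\xi(t).
\]

We first show that $\Sigma_\infty$ is positive definite. Let $c$ lie in its kernel. By continuity, $c\cdot Jp^u(t,x)=0$ for every $\xi$ in the support of its law. Restrict to those $\xi$ whose components beyond the second vanish. The system is then \eqref{eq:aux}, with $(b^\circ,a^\circ)=(b,a)(\cdot,\cdot,v)$ and $w=\xi-\xi(t)$. By Lemma~\ref{lem:dep}(ii), the identity holds for all $\R^2$-valued cosine polynomials $w$ with $w(t)=0$. By Lemma~\ref{lem:dep}(i), it extends to continuous $w$ with $w(t)=0$, and then to all inputs. Proposition~\ref{prop:all} gives $c=0$.

By Lemma~\ref{lem:dep}(i), the jet above is a continuous function of $(\theta,t,x,v)$ on the compact set $\Theta_\infty\times\Omega$. So $\Sigma_\infty$ is continuous, and $\Sigma_M\to\Sigma_\infty$ uniformly on $\Omega$. Hence there are $\lambda>0$ and $M_0$ such that $\Sigma_M\succeq\lambda I_q$ on $\Omega$ for all $M\ge M_0$.

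The residual of a candidate equals $-e(t,x,u_\theta(t))\cdot Jp^{u_\theta}(t,x)$. For fixed $t$ and $\xi$, substitute $v=\theta_0+\xi(t)$. The range of $v$ contains $V_0$. Therefore
\[
\FP(\hat b,\hat a)^2\ge2^{-d}\int_\Omega e^\top\Sigma_Me\ge2^{-d}\lambda\|e\|_{L^2(\Omega)}^2 .
\]
Together with \eqref{eq:e}, this proves \eqref{eq:lip}.

On $\Omega$, which has dimension $n'=n+d+1$, the Gagliardo--Nirenberg inequality gives
\[
\|f\|_{C^j}\le C\|f\|_{H^k}^{\vartheta}\|f\|_{L^2}^{1-\vartheta},\qquad\vartheta=\frac{j+n'/2}k<1 .
\]
Apply it to $\delta a$ with $(j,k)=(1,s)$, and to $\delta b-\dv\delta a$ with $(j,k)=(0,s-1)$. In both cases $1-\vartheta\ge\gamma$, and the $L^2$ norms are at most $CR$. This proves \eqref{eq:holder}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

By Lemma~\ref{lem:dep}(ii) and the Fokker--Planck equation, $p$ is smooth on the box $\Theta_M\times[t_0,T]\times\overline D$. The $H^2$ error of its polynomial projection therefore decays faster than any power of $k_N$. The number of orthonormal polynomials used, and their $C^2$ norms, are bounded by a fixed power of $k_N$. Hence $\epsilon_N=\|\hat p-p\|_{H^2}$ satisfies
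\[
\E\,\epsilon_N\le Ck_N^{C_2}N^{-1/2}+C_jk_N^{-j}\qquad\text{for every }j .
\]
Taking $k_N=\lceil N^{\zeta'}\rceil$ with $0<\zeta'\le\zeta/C_2$ gives $\E\,\epsilon_N\le CN^{-1/2+\zeta}$.

By Sobolev embedding, $\mathcal F$ is bounded in $C^2$. So $|\widehat\FP-\FP|\le C\epsilon_N$ on $\mathcal F$. Since $(b,a)\in\mathcal F$ and $\FP(b,a)=0$, we get $\FP(\hat b,\hat a)\le2C\epsilon_N+1/N$. The first claim follows from \eqref{eq:holder} and Jensen's inequality.

For the second claim, drive both closed-loop equations by the same Brownian motion. The matrix square root is Lipschitz on $\{a\succeq\kappa I_n\}$. So the two pairs of closed-loop coefficients differ by at most $C\mathcal E_N$, and the true pair is Lipschitz in $x$ with constant $C(1+L)$. Doob's inequality and Gronwall's lemma give $\E\sup_t|\hat X^\pi(t)-X^\pi(t)|^2\le C_L^2\mathcal E_N^2$, conditionally on the data. \qed

\end{document}
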